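\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\conv}{conv}

\title{{\bf Universality of centralised two link measurement compression with a public coin}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In centralised two link measurement compression, a measurement has two outcomes and the receiver must recover each from its own link. We study the asymptotic iid feedback version without side information, in which the receiver keeps an unlimited public coin whichever link fails. Fix a diagonal state and finitely many diagonal measurements, all rational, and two rates that are logarithms of integers. We determine exactly which sets of mixtures of these measurements can be the set compressible to those rates: they are the closed convex sets at level $\Pi_2$ of the arithmetical hierarchy. For example, there are two fixed measurements whose mixture with weight $\lambda$ is compressible if and only if $\lambda$ is at most Chaitin's constant. Thus, even on fixed alphabets, compressibility can be $\Pi_2$-complete, and it has no single letter or finite letter description with finite auxiliary alphabets of any size. The main tool is a rigidity theorem which forces every asymptotically optimal code for certain measurements to group its letters into small clusters. We combine it with the undecidability of subgroup tests.
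\end{abstract}

\section{Introduction}\label{sec:intro}

The outcome of a quantum measurement mixes information about the state with noise produced by the apparatus. Measurement compression separates the two. Alice holds many copies of a state $\rho^A$, purified by a reference $R$, and wants Bob to learn the outcomes $X$ of a POVM. Winter \cite{Winter} showed that a public coin can supply the noise, so that only $I(X:R)$ bits per copy need be sent. Wilde et al.\ \cite{WHBH} added quantum side information, and Anshu, Jain and Warsi \cite{AJW} gave one shot bounds.

Chakraborty, Padakandla and Sen \cite{CPS} introduced a version with unreliable communication. The POVM $\Lambda=\{\Lambda_{xy}\}$ has two outcomes, and Alice has two links to Bob, either of which may be turned OFF. Bob must recover $X$ from the first link, $Y$ from the second, and the pair from both. With no side information and unlimited randomness, their achievable region is
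\begin{equation}\label{eq:cps}
R_X>I(X:R),\qquad R_Y>I(Y:R),\qquad R_X+R_Y>I(XY:R)+I(X:Y).
\end{equation}
The term $I(X:Y)$ arises because each link has its own coin and its own independent codebook. Regions of this form are exact for broadcast channel simulation with a separate shared resource for each receiver \cite{CRBT,CGB}.

A public coin, however, need not disappear when a channel fails. If Bob keeps it, \eqref{eq:cps} is no longer optimal. For instance, a fair bit $X=Y$ independent of the state then costs nothing. We ask what replaces \eqref{eq:cps} in this case.

To be precise, a protocol on $n$ copies uses a coin of arbitrary size. Alice measures $A^n$ with a POVM that depends on the coin, and obtains outcomes $X^n,Y^n$ and two messages. Bob computes $\hat X^n$ from the first message and the coin, and $\hat Y^n$ from the second message and the coin. The error is the trace distance between the resulting state of $R^nX^nY^n\hat X^n\hat Y^n$ and the ideal state, in which $\Lambda^{\otimes n}$ is measured and Bob's registers copy Alice's. We call $\Lambda$ \emph{compressible to} $(R_X,R_Y)$ on $\rho$ if there are protocols with error $o(1)$ whose messages have $nR_X+o(n)$ and $nR_Y+o(n)$ bits.

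Let $\Delta_d$ be the simplex of distributions on $\{0,\dots,d\}$. Call $\K\subseteq\Delta_d$ a \emph{$\Pi_2$ convex set} if
\[
\K=\bigcap_{k\ge1}\overline{\conv}\,E_k ,
\]
where the $E_k$ are sets of rational points of $\Delta_d$ that one algorithm can enumerate, given $k$. Our main result says that these sets, and only these, occur.

\begin{theorem}{\bf (Universality of two link measurement compression)}\label{thm:main}
For $\K\subseteq\Delta_d$ the following are equivalent.
\begin{enumerate}
\item $\K$ is a $\Pi_2$ convex set.
\item There are a state $\rho$ and POVMs $\Lambda^0,\dots,\Lambda^d$, all diagonal with rational entries, and rates $R_X,R_Y$ that are logarithms of integers, such that
\[
\K=\Big\{\lambda\in\Delta_d:\ \textstyle\sum_j\lambda_j\Lambda^j\text{ is compressible to }(R_X,R_Y)\text{ on }\rho\Big\}.
\]
\end{enumerate}
The state can be taken maximally mixed.
\end{theorem}

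We record two consequences.

\begin{corollary}\label{cor:threshold}
Let $\omega=\inf_k\sup_j r_{kj}$ for a computable array of rationals in $[0,1]$. There are $\rho,\Lambda^0,\Lambda^1,R_X,R_Y$ as above such that $(1-\lambda)\Lambda^0+\lambda\Lambda^1$ is compressible if and only if $\lambda\le\omega$. In particular $\omega$ can be Chaitin's halting probability $\Omega$ \cite{Chaitin}.
\end{corollary}

\begin{corollary}\label{cor:fixed}
\begin{enumerate}
\item For some fixed state, outcome alphabets and rates, deciding whether a rational diagonal POVM is compressible is $\Pi_2$-complete.
\item For the family with threshold $\Omega$, no algorithm approximates the rate region to a requested accuracy, given a rational $\lambda$.
\item For the same family, compressibility is not equivalent to the existence of a point $u\in[0,1]^k$ satisfying finitely many inequalities $f_i(\lambda,u)\ge0$, for any $k$ and any computable continuous $f_i$.
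\end{enumerate}
\end{corollary}

Part 3 covers the usual information theoretic formulae on any fixed number of letters, including Markov conditions, with finite auxiliary alphabets of any size. The size may be chosen with full knowledge of the family.

For diagonal measurements our problem is coordination in the broadcast network of Cuff, Permuter and Cover \cite{CPC}, who gave inner and outer bounds. By Lemma~\ref{lem:average}, Theorem~\ref{thm:main} also describes that classical problem. It is a relative of multiple description coding \cite{EGC,ZB}. The tightness of the Zhang--Berger region is studied in \cite{ZBtight}, and Marton's region for the broadcast channel was recently shown to be suboptimal \cite{HLL}.

Undecidability is known for network coding on general networks \cite{Li}, and uncomputability for the quantum capacity of a given channel \cite{Qcap}. In these results the network or the channel is part of the input. The closest result that we know is \cite{Gauss}, which constructs one Gaussian relay network whose capacity is an uncomputable number. Here there is one encoder with two noiseless links, the alphabets are finite and fixed, and we classify all the sets that arise. The form of the classification follows Hochman and Meyerovitch's theorem on entropies of subshifts \cite{HM}. The $\Pi_2$-completeness has a counterpart for nonlocal games \cite{MNY}.

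Our results have three limits. They concern a fixed family of measurements, and we do not show that the planar rate region of one member is uncomputable. They use the joint law of $X$ and $Y$, so they do not cover multiple descriptions with separate distortion constraints. Finally, the alphabets are very large.

\subsection{Rigidity of Optimal Codes}

Our measurements are built from \emph{slots}. In a slot, $X$ contains a quadratic polynomial over a prime field and $Y$ contains its value at some argument. The source prescribes one third of the polynomial and one third of the description of the argument. Three slots with complementary prescriptions can share one polynomial and one argument, and this saves communication on both links.

Theorem~\ref{thm:rigid} shows that nothing else does as well. A code that attains the same rates up to $o(n)$ bits must divide almost all slots into triples with equal arguments. The triples are determined by the $X$ outcomes alone, so they are independent of the source symbols that determine the arguments. The error in this statement tends to zero on fixed alphabets. This is what allows one finite instance to encode a real number to infinite precision.

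\subsection{From Triples to Convex Sets}

The triples define permutations of the $n$ letters. A second layer of slots tests relations among these permutations, so optimal codes correspond to finite permutation structures that almost satisfy a finite list of local rules. We show that the frequency of a mark in such structures can be made to range over any $\Pi_2$ convex set. This step uses the undecidability theorem of Bowen, Chapman, Lubotzky and Vidick \cite{BCLV,BCV} and a simulation theorem for subshifts \cite{Hochman,AS}. The remaining statistics of the structure are unknown, and must not appear in the POVM. We hide them as in the zero knowledge proof for graph colouring \cite{GMW}.

\subsection{Organisation}

Section~\ref{sec:prelim} fixes notation and states the results that we quote. Section~\ref{sec:tools} proves the rigidity theorem. Section~\ref{sec:main} proves Theorem~\ref{thm:main}, and Section~\ref{sec:cor} proves the corollaries. Two elementary lemmas are proved in the appendices.

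\section{Preliminaries: Relevant Quantities}\label{sec:prelim}

\subsection{Notation and Some Basics}

Logarithms are to base two. We work with sequences of objects of growing size, while all alphabets stay fixed. A statement holds for \emph{most} of $m$ indices if the expected number of exceptions is $o(m)$. Two numbers, or two laws in total variation, are \emph{close} if they differ by $o(1)$. A parameter tends to zero \emph{slowly} if it does so slowly enough compared with the error terms already fixed.

\begin{fact}\label{fact:marton}
Changing an expected number $o(m)$ of the $m$ coordinates of a random vector changes entropies involving it by $o(m)$. If $H(\beta|Z)$ is within $o(m)$ of its largest possible value, then $\beta$ can be coupled to a uniform vector, independent of $Z$, that agrees with it in most coordinates.
\end{fact}

The first statement is Fano's inequality, and the second is Marton's transportation inequality \cite{Marton}.

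\subsection{Codes and Average Laws}

A diagonal state and POVM define a law $P(s,x,y)=\langle s|\rho|s\rangle\langle s|\Lambda_{xy}|s\rangle$. A \emph{code} of length $n$ maps the iid source $S^n$ and a coin to two messages. Together with the coin, the first determines $X^n$ and the second determines $Y^n$. The \emph{average law} of the code is the law of $(S_i,X_i,Y_i)$ for a uniform $i\in[n]$.

\begin{lemma}\label{lem:average}
A diagonal POVM is compressible to $(R_X,R_Y)$ on a diagonal state if and only if, for every $\delta>0$, some code with rates at most $R_X+\delta$ and $R_Y+\delta$ has average law within $\delta$ of $P$. One may require the code to use no coin.
\end{lemma}

This is a standard symmetrisation in the spirit of \cite{CPC}. We prove it in Appendix~\ref{app:average}.

\subsection{Rule Systems}

\begin{definition}{\bf (Rule system)}
A \emph{rule system} has countably many permutation symbols, colour symbols with finite ranges, and rules. One colour, the \emph{mark}, has range $\{0,\dots,d\}$. A rule is a Boolean combination of statements $gi=i$ and $c(gi)=a$, where $g$ is a word in the permutations and their inverses, and $c$ is a colour.

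A \emph{structure} interprets the symbols on a finite nonempty set. The \emph{defect} of a rule is the fraction of points $i$ at which it fails. The \emph{profile} of the system is the set of limits of the empirical distribution of the mark, along sequences of structures in which each rule has defect $o(1)$.
\end{definition}

Taking disjoint unions shows that profiles are closed and convex. It also shows that we may use random structures of a given size, with expected defects and expected mark distributions.

Every finite or computable system can be put into a \emph{normal form} with the same profile. Its symbols, apart from the mark, come in \emph{variables} $(g,c)$, each a permutation and a bit. Each rule involves three variables and has one of finitely many \emph{types}:
\begin{enumerate}
\item[(a)] $g_3i=g_2g_1i$;
\item[(b)] $c_1(i)=1\Rightarrow g_2i=i$;
\item[(c)] $c_1(i)=c_2(g_3i)$;
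\item[(d)] a relation among $c_1(i),c_2(i),c_3(i)$ and the mark of $i$.
\end{enumerate}
Indeed, (a) names the identity, inverses and words, (c) names shifted bits, and (d) names Boolean gates. To name the statement $gi=i$ by a bit $c$, use (b) for one implication. For the other, add a pair of bits that must differ between $i$ and $gi$ whenever $c(i)=0$. Such bits exist because cycles are $3$-colourable.

\subsection{Other Useful Tools}

\begin{fact}[\cite{BCLV,BCV}]\label{fact:bcv}
Given a Turing machine, one can compute a finite set of permutation symbols and rules, using no colours, that has structures with arbitrarily small defects if and only if the machine halts.
\end{fact}

The rules are the challenges of a subgroup test, and the statement is that its sofic value is one exactly when the machine halts. It combines Main Theorem~II of \cite{BCLV} with Theorem~1.1 of \cite{BCV}.

A subshift is \emph{effective} if it is defined by a computably enumerable set of forbidden finite patterns, and of \emph{finite type} if that set can be finite.

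\begin{fact}[\cite{Hochman,AS}]\label{fact:sft}
For every effective subshift $\Sigma$ on $\Z^2$ there are a subshift of finite type $\Xi$ on some $\Z^D$, $D\ge3$, and a letter to letter map, such that the images of the configurations of $\Xi$, restricted to $\Z^2\times\{0\}$, are exactly the configurations of $\Sigma$.
\end{fact}

\section{Technical Tools}\label{sec:tools}

This section has three parts:
\begin{enumerate}
\item an entropy inequality for one or two slots, and its consequences for many slots,
\item a counting lemma, and
\item the rigidity theorem.
\end{enumerate}

\subsection{Points, Flats and Tight Systems}

Let $q$ be prime and $\ell=\log q$. A \emph{point} is a polynomial of degree at most two over $\F_q$. A \emph{flat} of \emph{slope} $s$ is a set $\{v:v(s)=z\}$. A flat has $q^2$ points. Two flats of distinct slopes share $q$ points, and three share exactly one.

A \emph{palette} of size $N$ is a set of $N^3$ slopes indexed by $[N]^3$. We use finitely many disjoint palettes, of sizes $6$ and $7$, with union $\M$. We choose $\M$ to consist of integers such that two ordered quadruples of distinct slopes have the same cross ratio only if they have the same underlying set. This only requires avoiding the zeros of finitely many nonzero polynomials. We then take $q$ large enough that this remains true modulo $q$ and that the argument of Appendix~\ref{app:slots} applies.

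A \emph{slot} has a size $N$ and a \emph{corner} $c\in\{1,2,3\}$. It holds a random point $V$ and a random flat $W\ni V$, whose slope $M$ lies in some palette of size $N$. Its \emph{digit} $\alpha\in\F_q$ is the $c$th coefficient of $V$. Its \emph{class} $\beta\in[N]$ is the $c$th index of $M$.

\begin{lemma}{\bf (One and two slots)}\label{lem:slots}
Consider one or two slots whose classes are jointly uniform and independent of the points. Then $I(V:W)\ge\frac13H(V)$, where $V$ and $W$ list the points and the flats. Suppose that equality holds.
\begin{enumerate}
\item For one slot, either $V$ is constant, or $V$ is uniform and is uniform on $W$ given $W$.
\item For two slots, either one point is constant, or the points are independent and uniform, or the two slopes are equal almost surely.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:slots}. We now consider $m$ slots, and write $V,W,M,\alpha,\beta$ for the corresponding vectors. In the rest of this section all laws and entropies are conditioned on an arbitrary variable $C$, and all choices may depend on $C$.

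\begin{definition}{\bf (Tight system)}
The system is \emph{tight} if
\begin{enumerate}
\item[(T1)] $\beta$ is uniform and independent of $(V,C)$;
\item[(T2)] $H(\alpha)\ge\ell m-o(m)$;
\item[(T3)] $I(V:W)\le\frac13H(V)+o(m)$.
\end{enumerate}
\end{definition}

Let $U$ be a function of $V$ and of independent randomness. Write $\xi(j|U)$ for the random variable $H(V_j|U=u)/3\ell$ evaluated at $u=U$. Given $U$, slot $j$ is \emph{fixed} if $\xi(j|U)$ is close to $0$, and \emph{full} if it is close to $1$.

An \emph{exploration} reveals all points in steps of one or two slots. Each step is chosen as a function of the \emph{history} $U$, which consists of independent randomness and the points already revealed. The \emph{law of a step} $e$ is that of $(V_e,W_e)$ given $U$.

\begin{lemma}\label{lem:explore}
A tight system has the following properties.
\begin{enumerate}
\item In any exploration, all but $o(m)$ steps have a law close to an equality case of Lemma~\ref{lem:slots}. For all but $o(m)$ single slot steps $j$, either $j$ is fixed, or $j$ is full and the law of $V_j$ given $(W,U)$ is close to uniform on $W_j$.
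\item For any fixed set $J$, \textup{(T3)} holds for the slots in $J$, and also for the remaining slots conditioned on $V_J$.
\item Explore the slots in the order of iid uniform times in $[0,1]$, and let $\eps\to0$ slowly. All but $o(\eps m)$ of the slots with time at most $\eps$ are full when reached. Hence, for most $j$, the law of $V_j$ given $W$ is close to uniform on $W_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the chain rule, $I(V:W)-\frac13H(V)$ is the sum over the steps of
\[
\Big(I(V_e:W_e|U)-\tfrac13H(V_e|U)\Big)+I(V_e:W|W_e,U).
\]
Both terms are nonnegative, by (T1) and Lemma~\ref{lem:slots}, so their sums are $o(m)$. The laws allowed in that lemma form a compact set. Compactness for the first term and Pinsker's inequality for the second give part 1. Exploring $J$ first gives part 2.

For part 3, let $J$ be the set of slots with time at most $\eps$. Then
\[
\sum_jH(\alpha_j|V_{J\setminus j})\ge H(\alpha|V_J)\ge\ell m-3\ell\eps m-o(m).
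\]
The set $J\setminus j$ is independent of the time of $j$, and contains the slots preceding $j$ if $j\in J$. So only $O(\eps^2m)+o(m)$ slots of $J$ are fixed when reached. Now apply part 1. The last statement follows by averaging over the history, since the times are independent of $(V,W)$.
\end{proof}

\subsection{A Counting Lemma for Flats}

The next lemma says that in describing the flats, one pays only for the slots whose points are not already fixed by earlier points.

\begin{lemma}{\bf (Counting lemma)}\label{lem:count}
Order the slots of a tight system, and put $\xi_j=\xi(j|V_{<j})$ and $\bar\xi_j=\E[\xi_j|W]$. Let $Z$ be any random variable. Let $Q_j(\cdot|Z)$ be distributions on flats with $Q_j(W_j|Z)$ bounded below by a positive constant. Then
\[
H(W|Z)\le\sum_j\E\Big[\bar\xi_j\log\frac1{Q_j(W_j|Z)}\Big]+o(m).
\]
\end{lemma}

Note that $\sum_j\E\bar\xi_j=H(V)/3\ell$. A random independent order is allowed, since it can be included in $C$.

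\begin{proof}
Fix $k$. Let $V^1,\dots,V^k$ be copies of $V$ that, given $W$, are independent of each other and of $Z$. Write $\xi^i_j$ for the value of $\xi_j$ in copy $i$. Then
\[
H(W|Z)\le H(W|V^1,\dots,V^k)+\sum_{i=1}^kI(W:V^i|Z,V^{<i}).
\]
By Lemma~\ref{lem:explore}(3), for most $j$ the points $V^i_j$ are close to independent and uniform on $W_j$. They lie in a second common flat with probability at most $|\M|q^{1-k}+o(1)$. So the first term is at most $O(q^{-k})m+o(m)$.

Put
\[
D_{ij}=\sum_wQ_j(w|Z)\,\one[V^1_j,\dots,V^i_j\in w].
\]
Thus $1=D_{0j}\ge D_{1j}\ge\dots\ge D_{kj}\ge Q_j(W_j|Z)$. As a function of $V^i_j$, the ratio $D_{ij}/(q^2D_{i-1,j})$ is a probability distribution. Expand
\[
I(W:V^i|Z,V^{<i})=\sum_j\Big(H(V^i_j|V^i_{<j},Z,V^{<i})-H(V^i_j|V^i_{<j},W)\Big).
\]
Where $j$ is fixed in copy $i$, both entropies are close to zero. Where it is full, the second is close to $2\ell$, and we bound the first by the cross entropy with the above distribution. Lemma~\ref{lem:explore}(1) therefore gives
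\[
I(W:V^i|Z,V^{<i})\le\sum_j\E\big[\xi^i_j\log(D_{i-1,j}/D_{ij})\big]+o(m).
\]
The logarithm is a bounded function of $(Z,V^{<i}_j,V^i_j)$. Given $W$, the pair $(\xi^i_j,V^i_j)$ is independent of $(Z,V^{<i})$. For most $j$ its two entries are also close to independent given $W$, because $V^i_j$ is close to uniform on $W_j$ both unconditionally and when $j$ is full. We may therefore replace $\xi^i_j$ by $\bar\xi_j$, at a cost of $o(m)$. The sum over $i$ now telescopes. Finally let $k\to\infty$ slowly.
\end{proof}

\subsection{The Rigidity Theorem}

\begin{theorem}{\bf (Rigidity)}\label{thm:rigid}
Consider a tight system whose slots all have size $N$. Put $b=\log N$, and let $F$ list the palettes containing the slopes. Suppose that
\[
H(V)\le\ell m+o(m),\qquad H(\beta|V,F)\ge bm-o(m).
\]
Then one can choose, as a function of $V$ and $C$, disjoint triples of slots that cover most slots, such that each triple has one slot of each corner and the three slopes are equal in most triples.
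\end{theorem}

\begin{proof}
By Fact~\ref{fact:marton}, after changing $o(m)$ flats within their palettes, we may assume that $\beta$ is independent of $(V,F,C)$. This affects neither tightness nor the conclusion. Put $p=1/N$, and note that $H(V)=\ell m+o(m)$ and $H(V|\alpha)=o(m)$.

\medskip\noindent{\bf Step 1: The slopes are uniform.}
We show that if $H(Z_0|V,F)=o(m)$, then
\begin{equation}\label{eq:uniform}
\sum_j\big(3b-H(M_j|V,F,Z_0)\big)=o(m).
\end{equation}
Let $Z=(V,F,Z_0)$, and order the slots by iid uniform times $t_j$. Let $P^0_j$ be uniform on the $N^3$ flats through $V_j$ with slope in the palette $F_j$. Let $P_j$ be the law of $W_j$ given $Z$. Take $Q_j=(P_j+P^0_j)/2$ if $t_j\le\eps$, and $Q_j=P_j^0$ otherwise. Since $H(W|Z)\ge bm-o(m)$ and $\sum_j\E\bar\xi_j=m/3+o(m)$, Lemma~\ref{lem:count} gives
\[
\sum_j\E\big[\one[t_j\le\eps]\,\bar\xi_j\log(N^3Q_j(W_j|Z))\big]\le o(m).
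\]
The logarithm is bounded, so by Lemma~\ref{lem:explore}(3) we may drop $\bar\xi_j$ at a cost of $o(\eps m)$. By concavity its expectation is at least $\frac12(3b-H(M_j|Z))$. Dividing by $\eps$ proves \eqref{eq:uniform}.

\medskip\noindent{\bf Step 2: Revealing random points.}
For iid uniform times let $J_t=\{i:t_i<t\}$, and put
\[
\xi_j(t)=\xi(j|V_{J_t\setminus j}),\qquad u(t)=\tfrac1mH(V|V_{J_t}),\qquad a(t)=\tfrac1m\sum_jH(\alpha_j|V_{J_t\setminus j}),
\]
where the times are included in the conditioning. This is the EXIT function method of coding theory; see \cite{EXIT}. Differentiation gives $-u'(t)=\frac{3\ell}m\sum_j\E\xi_j(t)$, so $u$ is convex. Lemma~\ref{lem:explore}(1) gives
\begin{equation}\label{eq:boolean}
\int_0^1\sum_j\E[\xi_j(t)(1-\xi_j(t))]\,dt=o(m),\qquad\int_0^1|3a(t)+u'(t)|\,dt=o(1).
\end{equation}
Since $H(V|\alpha)=o(m)$, subadditivity gives $u(t)\le(1-t)a(t)+o(1)$. So $3u+(1-t)u'$ is bounded above by a nonnegative function with integral $o(1)$. Integrating the derivative of $u/(1-t)^3$, with $u(0)=\ell+o(1)$, we obtain
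\begin{equation}\label{eq:decay}
u(t)\le\ell(1-t)^3+o(1),
\end{equation}
uniformly on compact subsets of $[0,1)$.

\medskip\noindent{\bf Step 3: Two families of flats.}
Let $W'$ be an independent copy of $W$ given $(V,F)$, and set
\[
B=\{j:\beta_j=\beta'_j\},\qquad T=\{j:M_j=M'_j\}\subseteq B.
\]
The set $B$ is iid of density $p$ and independent of $(V,W)$. By \eqref{eq:uniform}, $\Pr[j\in T|V,W]$ is close to $p^3$ for most $j$. Define
\[
\phi_j(V,B)=\xi(j|V_{B^c}).
\]
The aim of this step is to prove
\begin{equation}\label{eq:agree}
\sum_j\E\big|\phi_j(V,B)-\one[j\in T]\big|=o(m).
\end{equation}

Apply Lemma~\ref{lem:count} with $Z=W'$. Let $Q_j$ give mass $N^{-3}$ to $W'_j$, and mass $N^{-3}q^{-1}$ to each flat with another slope in $F_j$. Then $-\log Q_j(W_j|Z)=3b+\ell\one[j\notin T]$, and hence
\[
H(W|W')\le\tfrac m3\big(3b+\ell(1-p^3)\big)+o(m).
\]
We also have $H(V|W')\ge\frac23\ell m-o(m)$ and $H(W|V,W')=H(W|V,F)\ge bm$. Therefore
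\[
H(V|W,W')\ge\tfrac13\ell m(1+p^3)-o(m).
\]

Draw the times so that $t_j\ge t_0:=1-p$ exactly when $j\in B$, independently of everything else given $B$. They are iid uniform and independent of $(V,W)$. Given $W$ and $W'$, the point $V_j$ has $q^{1+\one[j\in T]}$ possible values. Expanding in the order of the times, and using Lemma~\ref{lem:explore}(1),
\[
H(V|W,W')\le\ell\sum_j\E\big[\xi_j(t_j)(1+\one[j\in T])\big]+o(m).
\]
Since $\sum_j\E\xi_j(t_j)=m/3+o(m)$, the last two bounds give the first inequality in
\[
\frac{p^3m}3-o(m)\le\sum_j\E\big[\xi_j(t_j)\one[j\in T]\big]\le\sum_j\E\big[\xi_j(t_j)\one[j\in B]\big]=\frac{mu(t_0)}{3\ell}\le\frac{p^3m}3+o(m).
\]
The final inequality is \eqref{eq:decay}. It follows that
\begin{equation}\label{eq:equal}
u(t_0)=\ell p^3+o(1),\qquad\int_{t_0}^1\sum_j\E\big[\xi_j(t)\one[j\in B\setminus T]\big]\,dt=o(m).
\end{equation}

The convex function $u$ lies below the curve in \eqref{eq:decay} and touches it at $t_0$, up to $o(1)$. Thus $\frac1m\sum_j\E\xi_j(t)=p^2+o(1)$ whenever $t=t_0+o(1)$. Choose $t_-<t_0<t_+$, tending slowly to $t_0$, such that the first integrand of \eqref{eq:boolean} at $t_-$ and the integrand of \eqref{eq:equal} at $t_+$ are $o(m)$. Conditioning reduces entropy, so for $t>t_-$ we have $\E[\xi_j(t)(1-\xi_j(t_-))]\le\E[\xi_j(t_-)(1-\xi_j(t_-))]$. Using $|x-y|\le x(1-y)+y(1-x)$ on $[0,1]^2$, we get
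\[
\E|\xi_j(t)-\xi_j(t_-)|\le\E\xi_j(t_-)-\E\xi_j(t)+2\,\E[\xi_j(t_-)(1-\xi_j(t_-))].
\]
So $\xi_j(t_-),\xi_j(t_0),\xi_j(t_+)$ are close for most $j$. Now $\phi_j=\one[j\in B]\,\xi_j(t_0)$. Therefore $\sum_j\E[\phi_j\one[j\notin T]]=o(m)$, while $\sum_j\E\phi_j$ and $\E|T|$ are both $p^3m+o(m)$. This proves \eqref{eq:agree}.

Put $U=(B,V_{B^c})$. By \eqref{eq:agree}, most slots are fixed or full given $U$. With \eqref{eq:equal} this gives
\begin{equation}\label{eq:indep}
\sum_jH(\alpha_j|U)=\ell p^3m+o(m)=H(\alpha|U)+o(m).
\end{equation}

\medskip\noindent{\bf Step 4: Each slope depends on three classes.}
Fix $j$ and values of $(V,F,C)$ for which the conditional expectation of the term in \eqref{eq:agree} is $o(1)$ and $\Pr[j\in T]$ is close to $p^3$. This covers most slots. Identify $[N]$ with $\Z_N$. Define
\[
G(\beta,\beta')=\sum_s\Pr[M_j=s|\beta]\Pr[M_j=s|\beta'],\qquad\psi(\gamma)=\phi_j(V,\{i:\gamma_i=0\}).
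\]
The kernel $G$ is positive semidefinite of rank at most $N^3$, and is $o(1)$-close in $L^2$ to $\psi(\beta-\beta')$. The eigenvalues of the latter kernel are the Fourier coefficients $\hat\psi(\chi)$. So these are at least $-o(1)$, and all but $N^3$ of them have squares summing to $o(1)$.

The coefficient $\hat\psi(\chi)$ depends only on the support of $\chi$. A support of size at least four is shared by at least $(N-1)^4>2N^3$ characters, so such supports carry total weight $o(1)$. Hence $\psi$ is close in $L^2$ to its conditional expectation on at most $3N^3$ coordinates. By compactness, $\psi$ is close to a function of these coordinates that is $\{0,1\}$-valued, positive definite, of mean $p^3$, and depends only on which coordinates vanish.

Such a function is the indicator of a subgroup. If an element of the subgroup has $\gamma_i\neq0$, we may change $\gamma_i$ to another nonzero value and subtract. So the subgroup contains the whole $i$th axis. It therefore has the form $\{\gamma:\gamma_i=0\text{ for }i\in\Gamma_j\}$, and its density gives $|\Gamma_j|=3$. Also $j\in\Gamma_j$, because $\psi$ vanishes unless $\gamma_j=0$. Thus, for most $j$, there is a set $\Gamma_j\ni j$ of size three, determined by $(V,F,C)$, such that
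\begin{equation}\label{eq:junta}
\phi_j(V,B)\text{ and }\one[j\in T]\text{ are both close in mean to }\one[\Gamma_j\subseteq B].
\end{equation}
We discard the other slots $j$ from the counts below.

\begin{claim}\label{cl:sparse}
If $D$ is any random set with $\E|D|=o(m)$, then $\Gamma_j\cap D=\emptyset$ for most $j$.
\end{claim}

Let $L\to\infty$ with $L\,\E|D|=o(m)$, and let $D_0$ consist of the slots lying in more than $L$ of the sets $\Gamma_j$. Then $|D_0|\le3m/L$. For $i\in\Gamma_j$, \eqref{eq:junta} shows that the collision probability of $M_j$ given $\beta_i$ is close to $p^2$ on average, whereas the uniform value is $p^3$. Applying \eqref{eq:uniform} with $Z_0=\beta_{D_0}$ shows that only $o(m)$ sets $\Gamma_j$ meet $D_0$. At most $L|D|$ of the others meet $D$. This proves the claim.

\medskip\noindent{\bf Step 5: The three slopes are equal.}
Let $\eta\to0$ slowly. Define a graph $\mathcal G$ on $B$, as a function of $U$. Join $i$ and $j$ if $\xi(i|U),\xi(j|U)\ge1-\eta$ and some value of $(V_i,V_j)$ has probability at most $\eta$ given $U$.

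\begin{claim}\label{cl:edges}
For most $j$, if $\Gamma_j\subseteq B$ then $j$ is joined to both other members of $\Gamma_j$.
\end{claim}

Let $i\in\Gamma_j\setminus j$. Apply \eqref{eq:junta} to $B$ and to $B\setminus i$, whose law has bounded density with respect to that of $B$. We find that $j$ is full given $U$, but fixed given $U$ and the actual value of $V_i$. This supplies a value of small probability. Most slots are either full given $U$ or take their actual value with conditional probability close to one. By Claim~\ref{cl:sparse} we may assume this of $i$. The second alternative is impossible, since learning $V_i$ changes the law of $V_j$. This proves the claim.

\begin{claim}\label{cl:matching}
In any matching of $\mathcal G$ chosen as a function of $U$, the expected number of edges with $M_i\neq M_j$ is $o(m)$.
\end{claim}

Explore $B^c$ first, then the edges in the order of fresh iid uniform times, and then the remaining slots. Let $\eps\to0$ slowly, and let $J$ be the union of the edges with time at most $\eps$. By Lemma~\ref{lem:explore}(1), all but $o(\eps m)$ of these edges have a law close to one of the three cases in Lemma~\ref{lem:slots}(2).

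By \eqref{eq:indep},
\[
\sum_j\big(H(\alpha_j|U)-H(\alpha_j|U,V_J)\big)\le3\ell\eps m+o(m).
\]
As in Lemma~\ref{lem:explore}(3), it follows that only $o(\eps m)$ of the early edges have an endpoint that is fixed when reached. This excludes the first case. In the second case every value of $(V_i,V_j)$ has probability close to $q^{-6}$. The law of the step averages to the law given $U$, so this case has probability $O(\eta)$. Hence only $o(\eps m)$ early edges have unequal slopes. The times are independent of the slopes, and the claim follows.

To finish, call two slots \emph{tied} if $\Pr[M_i\ne M_j|V]\le\eta'$, where $\eta'\to0$ slowly. Two slots with the same corner have independent classes, so their slopes agree with probability at most $p$. Hence a slot is tied to at most two others, and the corners of the three are distinct.

Remove five maximal matchings from $\mathcal G$ in succession. By Claim~\ref{cl:matching}, the set $D$ of endpoints of their untied edges has expected size $o(m)$. Every edge of $\mathcal G$ that avoids $D$ is tied. Otherwise it belongs to none of the matchings, so one of its endpoints is covered by three of them and is tied to three slots.

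By Claims~\ref{cl:sparse} and \ref{cl:edges}, for most $j$ the event $\Gamma_j\subseteq B$ implies that $j$ is tied to two other slots. That event has probability $p^3$ given $(V,F)$, while being tied depends only on $V$. So most slots are tied to two others. Two of the resulting triples that intersect must coincide, since otherwise two slots with the same corner would have equal slopes with probability $1-O(\eta')$. These are the required triples.
\end{proof}

\section{Centralised Two Link Measurement Compression}\label{sec:main}

We prove the main direction of Theorem~\ref{thm:main} in three stages:
\begin{enumerate}
\item we realise $\K$ as the profile of a finite rule system;
\item we rewrite that system as a scheme whose local statistics depend only on the distribution of the mark;
\item we turn the scheme into a family of measurements.
\end{enumerate}

\subsection{From Convex Sets to Finite Rule Systems}

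\begin{proposition}\label{prop:computable}
Every $\Pi_2$ convex set is the profile of a computable rule system.
\end{proposition}

\begin{proof}
Replace each $E_k$ by the family of sets $E_{k,r}$, where $E_{k,r}$ consists of the points of $\Delta_d$ with denominator $r$ that are within $1/r$, in each coordinate, of a point of $E_k$. Every point of $E_k$ is a convex combination of such points, so the intersection of the convex hulls is unchanged. After renumbering, we may assume that $E_k$ is an enumerable subset of a known finite grid, with denominator $r_k$.

For each grid point $x$, Fact~\ref{fact:bcv} gives rules $\mathcal T_{k,x}$ that admit arbitrarily small defects exactly when $x\in E_k$. Level $k$ of our system has the permutations of all the $\mathcal T_{k,x}$, one further permutation $t$, a colour $z$ ranging over the grid, and a colour $y\in\Z_{r_k}$. Its rules are the following.
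\begin{enumerate}
\item All permutations of the level preserve $z$, and $y(ti)=y(i)+1$.
\item The mark is a fixed function of $(z,y)$, chosen to have distribution $z$ when $y$ is uniform.
\item The rules $\mathcal T_{k,x}$ hold wherever $z=x$.
\end{enumerate}
If the defects tend to zero, each set $\{z=x\}$ is almost invariant. If it has positive limiting density, its restriction gives structures with vanishing defects for $\mathcal T_{k,x}$, so $x\in E_k$. The mark has limiting distribution $x$ on this set. Conversely, disjoint unions of products of $\Z_{r_k}$ with structures for $\mathcal T_{k,x}$ approach every point of $\conv E_k$. So level $k$ has profile $\conv E_k$.

Take all levels together, sharing only the mark. The profile is contained in $\K$. For $\lambda\in\K$, take structures for finitely many levels with mark distributions close to $\lambda$. After making disjoint copies they have equal size, and they can be identified so that their marks agree at almost all points. Thus the profile is $\K$.
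\end{proof}

The next step is analogous to Higman's embedding of recursively presented groups into finitely presented ones.

\begin{proposition}\label{prop:finite}
Every computable rule system has the same profile as a finite one.
\end{proposition}

\begin{proof}
Put the system in normal form, and number its variables and rules $0,1,2,\dots$. We lay the variables along columns and the rules along rows. Let $\nu$ denote the $2$-adic valuation. Consider the array whose cell $(u,v)$ has four tracks:
\begin{enumerate}
\item $\nu(v)\bmod2$;
\item $\nu(u+v)\bmod2$;
\item the type of rule $\nu(v)$;
\item the set of $r\in\{1,2,3\}$ such that the $r$th variable of rule $\nu(v)$ is variable $\nu(u)$.
\end{enumerate}
Let $\Sigma$ consist of the arrays obtained by adding a fixed pair of $2$-adic integers, the \emph{phase}, to the coordinates. A track is unrestricted where a valuation that it uses is infinite. An array is in $\Sigma$ exactly when, for every $k$, some phase modulo $2^k$ is consistent with it wherever the valuations are below $k$. So $\Sigma$ is effective.

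The first two tracks on any one column determine the phase. Indeed, two shifts of the sequence $\nu\bmod2$ whose difference has valuation $j$ disagree wherever one of the valuations is $j+1$. By compactness, the phase modulo $2^k$ is determined by a bounded segment of the column.

Take $\Xi$ from Fact~\ref{fact:sft}. The finite system has commuting permutations $t_1,\dots,t_D$ that preserve the mark, and a colour obeying the local rules of $\Xi$. This colour assigns the four tracks to each point. There are also a vertical variable $(g,c)$ and three horizontal variables $(g_r,c_r)$, with these rules:
\begin{enumerate}
\item $g$ commutes with $t_2$ and preserves the tracks, and $t_2$ preserves $c$;
\item $g_r$ commutes with $t_1$, and $t_1$ preserves $c_r$;
\item if the fourth track at $i$ contains $r$, then $g_ri=gi$ and $c_r(i)=c(i)$;
\item the horizontal variables satisfy, at $i$, the rule whose type is on the third track.
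\end{enumerate}

Suppose that these rules have vanishing defects, and fix $k$. By compactness, around almost every point the colours agree on a large box with a configuration of $\Xi$. So almost every point has a phase modulo $2^k$, which $t_1$ and $t_2$ translate. The permutation $g$ preserves the phase at almost every point, because it preserves the tracks along a bounded column segment.

Let $I_0$ be the set of points of phase zero. Its $4^k$ translates almost partition the structure, so it has the same limiting mark distribution. For $a<k$ define
\[
\hat g_a=t_1^{-2^a}g\,t_1^{2^a},\qquad\hat c_a=c\circ t_1^{2^a}.
\]
Each $\hat g_a$ almost preserves $I_0$, and we alter it at a few points to make it a permutation of $I_0$. Suppose that rule $b<k$ has variable $a<k$ in position $r$. For almost every $i\in I_0$, the fourth track at $t_1^{2^a}t_2^{2^b}i$ contains $r$. The commutation rules then give
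\[
g_rt_2^{2^b}i=t_2^{2^b}\hat g_ai,\qquad c_r(t_2^{2^b}i)=\hat c_a(i).
\]
Thus rule $b$ holds almost everywhere on $I_0$ once $k$ exceeds $b$ and the numbers of its variables. Letting $k$ grow slowly shows that the limiting mark distribution lies in the original profile.

Conversely, take a structure $I_0$ on which the first $k$ original rules have small defects. Take the product of $I_0$ with a large box of a configuration of $\Xi$, and let the $t$'s shift the box cyclically. On a column of valuation $a$, let $(g,c)$ act on $I_0$ as variable $a$. On a row of valuation $b$, let the horizontal variables act as those of rule $b$. New defects occur only near the boundary, on at most one column in each plane, and on rows of valuation at least $k$. Their density is $O(2^{-k})+o(1)$.
\end{proof}

\subsection{From Rule Systems to Schemes}

\begin{definition}{\bf (Scheme)}
A \emph{scheme} has finitely many sorts, triangles and checks.
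\begin{enumerate}
\item A \emph{sort} has a finite set of labels.
\item A \emph{triangle} has corners $1,2,3$, attached either to three distinct sorts or to sorts $v,v',v'$ with $v\ne v'$. A \emph{side} is an ordered pair of distinct corners, excluding corner $3$ in the second case.
\item A \emph{check} consists of two sides $\sigma,\sigma'$ from a sort $v$ to a sort $v'$, maps $f,f'$ from the labels of $v,v'$ to a common set, and a subset of \emph{active} values in that set.
\end{enumerate}
A \emph{realisation} gives each sort $n$ labelled \emph{tiles}. It gives each triangle $n$ triples of tiles, using every tile once at each corner of its sort. Corners attached to the same sort use the same tile. Each side then defines a bijection. A check holds at a tile $i$ of sort $v$ if $f(i)=f'(\sigma i)$ and, when this value is active, $\sigma i=\sigma'i$. Its defect is the fraction of tiles at which it fails.
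\end{definition}

\begin{proposition}\label{prop:scheme}
For every finite rule system there is a scheme with the following properties. One sort has labels consisting of a mark and an element of a six element set. Let $\mu_\lambda$ prescribe the law $\lambda\times\text{uniform}$ for this sort and the uniform law for all others. Then $\lambda$ is in the profile if and only if there are realisations with defects $o(1)$ whose label distributions tend to $\mu_\lambda$. For the ``if'' direction, only the distribution of the mark is needed.
\end{proposition}

\begin{proof}
Start from the normal form. We first replace bits by colours with three values. Add pairwise distinct reference colours $c_T,c_F,c_B$, preserved by all the original permutations. A bit becomes a colour different from $c_B$, and is true where it equals $c_T$. Add colours $c_0,\dots,c_d$, with $c_j=c_T$ where the mark is $j$ and $c_j=c_F$ elsewhere. By the standard reduction of satisfiability to $3$-colouring, each rule (d) becomes a set of inequalities $c(i)\ne c'(i)$, using auxiliary colours. Rules (a) and (c) are unchanged.

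For a rule (b), which now says that $c(i)=c_T(i)$ implies $gi=i$, add permutations $g_a,g'_a$ for each of the three values $a$, with the rules
\[
g=g'_ag_a,\qquad c(i)=a\Rightarrow g_ai=i,\qquad c_T(i)=a\Rightarrow g'_ai=i.
\]
These imply the old rule. Conversely, if $c_T$ is constant, take $(g_a,g'_a)=(g,1)$ for $a=c_T$ and $(1,g)$ otherwise.

So the profile is unchanged. Given a structure for the old system, take six disjoint copies, one for each constant assignment of the reference colours. Each colour is now uniform. The two colours in each inequality are uniform on the distinct pairs, up to the defects. The pair $(c_T,c_F)$ is uniform on the distinct pairs and independent of the mark.

We now build the scheme. A triangle on $v,v',v'$ provides an arbitrary bijection from $v$ to $v'$, which we call an \emph{arrow}. A check that is always active forces two sides to agree. We can therefore force any closed walk of arrows and their inverses to compose to the identity. To do so, add an unlabelled sort with an arrow to each position of the walk. For each step, add a triangle on the new sort and the two ends of the step, and force its sides to agree with the three arrows.

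Use two unlabelled sorts $o,o'$, and two sorts for every colour, labelled by its value. For every inequality use a sort labelled by ordered pairs of distinct values. Use one sort labelled by the mark and a distinct pair $(c_T,c_F)$. Fix an arrow from $o$ to each of the others, so that every arrow between these sorts represents a permutation of the tiles of $o$. Give each permutation symbol an arrow from $o$ to $o'$. By closed walks we impose the product rules, and obtain arrows representing the identity or any given symbol between any two distinct sorts.

Checks along identity arrows make the labels of all sorts consistent with the colours. A rule (c) is a check along an arrow representing its permutation, from the first sort of one colour to the second sort of the other. For a rule $c(i)=a\Rightarrow gi=i$, take arrows representing the identity and $g$ between the two sorts of $c$, and use a check with active value $a$. Structures with vanishing defects now give realisations with vanishing defects, and conversely. The six copies above give the stated label laws.
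\end{proof}

\subsection{From Schemes to Measurements}

Fix a scheme with $k_1$ triangles and $k_2$ checks. One letter of our measurement contains a label for every sort, and slots on two levels.

\medskip\noindent{\bf Level 1.} Each triangle has three slots of size $6$, one for each corner, attached to the sorts of those corners. They use one palette, reserved for this triangle.

\medskip\noindent{\bf Level 2.} Each check from $v$ to $v'$ has three slots of size $7$, with corners $1,2,3$ attached to $v,v',v'$. The palette of such a slot is determined by its \emph{payload}, with a separate palette for each check and each payload. The payload at corner $1$ consists of
\begin{enumerate}
\item the value of $f$ on the label of $v$,
\item the index of the slope in the level 1 slot at the start of $\sigma$, and
\item if the value of $f$ is active, the index of the slope in the level 1 slot at the start of $\sigma'$.
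\end{enumerate}
The payload at corners $2$ and $3$ is defined in the same way, using $f'$, the label of $v'$, and the ends of the two sides.

\medskip
Define a law $P_\lambda$ as follows. Draw the labels independently according to $\mu_\lambda$. Give each slot an independent uniform point and an independent uniform index, except that two slots of one triangle or check attached to the same sort get the same point and index. The indices and palettes determine the slopes, and hence the flats. Put
\[
S=(\text{digits, classes}),\qquad X=(\text{labels, points}),\qquad Y=(\text{labels, flats}).
\]
Two slots that share a point and an index have different corners, so $S$ is uniform. The law $P_\lambda$ is affine in $\lambda$. Hence, on the maximally mixed state, it is the law of $\sum_j\lambda_j\Lambda^j$ for rational diagonal POVMs $\Lambda^j$. Finally put
\[
R_X=3(k_1+k_2)\ell,\qquad R_Y=(k_1+k_2)\ell+3k_1\log6+3k_2\log7.
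\]
These are logarithms of integers.

\begin{proposition}\label{prop:measure}
For the scheme of Proposition~\ref{prop:scheme}, the POVM $\sum_j\lambda_j\Lambda^j$ is compressible to $(R_X,R_Y)$ if and only if $\lambda$ is in the profile.
\end{proposition}

\begin{proof}
\noindent{\bf Construction of the code.}
Take realisations with defects $o(1)$ and label distributions tending to $\mu_\lambda$. By taking disjoint copies we may assume $n\to\infty$. Use the coin to assign the tiles of each sort to the $n$ letters, by independent uniform bijections. The realisation groups the level 1 slots into triples. Group the level 2 slots of a check by joining corner $1$ at tile $i$ to corners $2$ and $3$ at tile $\sigma i$.

In each triple, the three source digits are the coefficients of one point, and the three source classes form one index. Alice sends the point on the first link. On the second she sends the index and the value of the point at the resulting slope. For a level 2 triple she uses the palette given by corner $1$. Bob can compute it, since he decodes level 1 first. The rates are exactly $R_X$ and $R_Y$.

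Wherever a check holds, its three payloads agree. The probability that two tiles of different sorts in one letter share a triple is $O(1/n)$. So the average law tends to $P_\lambda$, and Lemma~\ref{lem:average} applies.

\medskip\noindent{\bf Tightness of an arbitrary code.}
Conversely, take codes from Lemma~\ref{lem:average}, without a coin and with $\delta\to0$. By repetition we may assume $n\to\infty$. There are $m_1=3k_1n$ and $m_2=3k_2n$ slots on the two levels, and $m=m_1+m_2$.

Call a letter valid if the labels in $X$ and $Y$ agree, the flats contain the points, the palettes are as prescribed, and the digits and classes agree with the source. Most letters are valid. We repair the others, changing entropies by $o(n)$. Write $X^n=(\Theta,V)$ and $Y^n=(\Theta,W)$, where $\Theta$ lists the labels.

The digits $\alpha$ are a function of $X^n$, and $H(\alpha)=\ell m=nR_X$. So $H(X^n|\alpha)=o(n)$. As $\beta$ is independent of $\alpha$, we get $I(X^n:\beta)=o(n)$. By Fact~\ref{fact:marton} we may assume that $\beta$ is exactly independent of $X^n$, after redrawing the flats of $o(n)$ letters validly. Since $nR_Y=H(\beta)+\ell m/3$ and $\beta$ is a function of $Y^n$,
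\[
\tfrac13\ell m+o(n)\ge I(X^n:Y^n)=H(\Theta)+I(V:W|\Theta)\ge H(\Theta)+\tfrac13H(V|\Theta)\ge\tfrac13\ell m+\tfrac23H(\Theta).
\]
The middle inequality is Lemma~\ref{lem:slots} with the chain rule. Thus $H(\Theta)=o(n)$. Conditioned on $C=\Theta$, the slots form a tight system with $H(V)=\ell m+o(n)$. We keep this conditioning from now on.

\medskip\noindent{\bf Separating the levels.}
Use superscripts for the levels, and put $b_1=\log6$ and $b_2=\log7$. Write $H(V^{(1)})=\ell m_1+e$. The digits give $e\ge-o(n)$. By Lemma~\ref{lem:explore}(2), level 1 is itself tight. Lemma~\ref{lem:count} for this level, with $Z=V^{(1)}$ and uniform $Q_j$, gives
\[
H(W^{(1)}|V^{(1)})\le b_1(m_1+e/\ell)+o(n).
\]
Apply the same lemma to all slots, with level 1 first and $Z=(V,W^{(1)})$. Here $Z$ determines the level 1 flats and the level 2 palettes, so
\[
H(W|V,W^{(1)})\le b_2(m_2-e/\ell)+o(n).
\]
The two left sides sum to at least $H(W|V)\ge b_1m_1+b_2m_2$. Since $b_2>b_1$, we conclude that $e=o(n)$.

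Theorem~\ref{thm:rigid} now applies to level 1, whose palettes are deterministic. It also applies to level 2, with $C=(\Theta,V^{(1)})$. Indeed, (T1) is inherited, (T3) follows from Lemma~\ref{lem:explore}(2), and $e=o(n)$ gives (T2) and the bound on the entropy of the points. The level 2 palettes are a function of $(\Theta,W^{(1)})$, and
\[
H(\beta^{(2)}|V,W^{(1)})\ge H(\beta|V)-H(W^{(1)}|V)\ge b_2m_2-o(n).
\]

\medskip\noindent{\bf Extracting a realisation.}
On both levels we have obtained triples that are functions of $X^n$. Equal slopes have equal palettes, so most triples consist of the three corners of one triangle or of one check. Take the letters as the tiles of every sort, with labels $\Theta$. Complete the level 1 triples to a realisation, ignoring corner $3$ of triangles on $v,v',v'$.

For a given check, complete the pairs of corners $1$ and $2$ in its level 2 triples to a bijection $\pi$. For most $i$, the payloads at $i$ and $\pi i$ agree. So $f(i)=f'(\pi i)$, and the slope at the start of $\sigma$ in letter $i$ equals the slope at its end in letter $\pi i$. By level 1 it also equals the slope at its end in letter $\sigma i$. If $\pi i\ne\sigma i$, these last two slots have independent classes given $X^n$, and their slopes differ with probability at least $5/6$. Hence $\pi i=\sigma i$ for most $i$. The same argument gives $\pi i=\sigma'i$ for most active $i$.

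Thus every check has expected defect $o(1)$. The expected distribution of the mark tends to $\lambda$. By Proposition~\ref{prop:scheme}, applied to disjoint unions of these random realisations, $\lambda$ is in the profile.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Propositions~\ref{prop:computable}, \ref{prop:finite}, \ref{prop:scheme} and \ref{prop:measure} show that 1 implies 2, with a maximally mixed state.

Suppose that 2 holds, and let $P_\lambda$ be the law of the mixture. Let $E_k$ consist of the rational $\lambda$ for which some code without a coin has rates below $R_X+1/k$ and $R_Y+1/k$, and average law at distance less than $1/k$ from $P_\lambda$. These sets are uniformly enumerable. Lemma~\ref{lem:average} gives $\K\subseteq\overline{E_k}$. Conversely, if $\lambda\in\overline{\conv}\,E_k$, time sharing gives a code for $\lambda$ with $\delta=2/k$. If this holds for all $k$, Lemma~\ref{lem:average} gives $\lambda\in\K$.
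\end{proof}

\section{Consequences for Fixed Alphabets}\label{sec:cor}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
Identify $\Delta_1$ with $[0,1]$, and take $E_k=\{0\}\cup\{r_{kj}:j\ge1\}$. Then $\K=[0,\omega]$. The number $\Omega$ is the supremum of a computable sequence of rationals.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
Lemma~\ref{lem:average} expresses compressibility as a $\Pi_2$ statement. For hardness, put $x_e=1/(e+2)$ and $\lambda_e=(x_e,x_e^2,1-x_e-x_e^2)\in\Delta_2$. Let $E_k$ contain $(0,0,1)$ and each $\lambda_e$ for which the $e$th Turing machine halts on at least $k$ inputs. These compact sets decrease, so $\K$ is the convex hull of their intersection. The points lie on a strictly convex curve. Hence $\lambda_e\in\K$ exactly when the $e$th machine halts on infinitely many inputs, which is a $\Pi_2$-complete property. This proves part 1.

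For parts 2 and 3, recall that $\Omega$ is not computable although the rationals below it are enumerable. So the rationals above it are not enumerable. An algorithm approximating the rate region would enumerate them, because the region is closed and $\lambda>\Omega$ exactly when $(R_X,R_Y)$ is at positive distance from it. A description as in part 3 would also enumerate them, because $\max_u\min_if_i(\lambda,u)$ is computable and would be negative exactly for $\lambda>\Omega$.
\end{proof}

\appendix

\section{Proof of Lemma \ref{lem:slots}}\label{app:slots}

We begin in the plane of linear polynomials $L=L_0+L_1x$. A line of slope $s$ is a set $\{L:L(s)=z\}$.

\begin{claim}\label{cl:plane}
Let $W^1,W^2,\dots$ be at least four pairwise independent random lines through a random point $L$, with slopes in disjoint subsets of $\M$. If $q$ is large enough in terms of $\M$, then $L$ is constant or uniform. If it is uniform, the value of each $W^a$ is uniform given its slope.
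\end{claim}

\begin{proof}
Put $f_a(v)=\Pr[v\in W^a]$. Two of the lines meet only in $L$, so
\[
\Pr[L=v]=f_a(v)f_b(v)\qquad(a\ne b).
\]
Hence, for distinct $a,b,c$, the function $f_b-f_c$ vanishes on every line that $W^a$ takes with positive probability. Call such lines \emph{used}. Write $f_b-f_c=\sum_rg_r(L_0+rL_1)$, where $r$ ranges over the slopes available to $W^b$ and $W^c$, and $\pm g_r(z)$ is the probability of the line with slope $r$ and value $z$.

Suppose that $W^a$ uses at least $|\M|$ lines of some slope $s$. On such a line, with value $z$, we have $\sum_rg_r(z+(r-s)x)=0$ for all $x\in\F_q$. Taking the Fourier coefficient at $\theta\neq0$ gives
\[
\sum_r\hat g_r\Big(\frac{\theta}{r-s}\Big)\exp\Big(\frac{2\pi i}{q}\cdot z\theta(r-s)^{-1}\Big)=0 .
\]
There are fewer than $|\M|$ distinct frequencies here, and at least $|\M|$ values of $z$. By Chebotar\"ev's theorem, every square submatrix of the Fourier matrix of prime order is invertible \cite{Tao}. So each $g_r$ is constant. Then $f_b$ and $f_c$ are constant, and $L$ is uniform.

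Otherwise fewer than $|\M|^2$ lines are used, and $L$ has at most $|\M|^4$ possible values. By Dirichlet's approximation theorem, some nonzero dilation moves all their coordinates to residues of size $o(q)$. For large $q$, an equation $L_0-L'_0+s(L_1-L_1')=0$ with $s\in\M$ then holds modulo $q$ exactly when it holds in $\Z$. We obtain a finite real configuration with the same incidences. Each point lies on a used line of every $W^a$, and used lines of different $W^a$ meet in a point of the configuration.

If there are two points, we apply Kelly's argument for the Sylvester--Gallai theorem \cite{Coxeter}. Choose a point $v$ and a used line $w\not\ni v$ at minimal distance. Three used lines through $v$ meet $w$ in distinct points of the configuration. Two of these, $v_1$ and $v_2$, lie weakly on the same side of the foot of the perpendicular from $v$, with $v_1$ nearer. Then $v_1$ is closer to the used line $vv_2$ than $v$ is to $w$, a contradiction. So $L$ is constant.

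Finally, if $L$ is uniform, then $f_af_b=q^{-2}$ for all pairs, so each $f_a$ is constant. Functions of the values at distinct slopes are orthogonal modulo constants. Hence the probability of a line depends only on its slope.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slots}]
{\bf One slot.} Draw flats $W^1,\dots,W^N$ independently given $V$, with $W^a$ having the conditional law of $W$ given $V$ and $\beta=a$. Then $I(V:W)=\frac1N\sum_aI(V:W^a)$. Any three of these flats determine $V$, so
\[
I(V:W^a)+I(V:W^b)+I(V:W^c)-H(V)=H(W^a)+H(W^b)+H(W^c)-H(W^aW^bW^c)\ge0 .
\]
Averaging proves the inequality. Equality means that any three of the flats are independent.

Assume this, and condition on $W^1=\{v:v(s)=z\}$. Write $V=z+(x-s)L$. The other flats become pairwise independent lines through $L$, with unchanged slopes, so Claim~\ref{cl:plane} applies.

If $L$ is uniform for some value of $W^1$, then each $W^b$ with $b\ne1$ has a uniform value given its slope. By independence this also holds unconditionally. Thus $\Pr[V=v]=\prod_{b=2}^4\Pr[v\in W^b]=q^{-3}$. Equality then gives $H(V|W)=2\ell$, so $V$ is uniform on $W$.

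Otherwise $V$ is a function of $W^1$. Then $W^2,W^3,W^4$ are each independent of $V$, and the displayed inequality gives $H(V)=0$.

\medskip\noindent{\bf Two slots.} The inequality follows from
\[
I(V_1V_2:W_1W_2)\ge I(V_1:W_1)+I(V_2:W_2|V_1).
\]
In case of equality, each point is constant or uniform, and so is $V_2$ given any value of $V_1$. Suppose that both points are uniform and that they are not independent. Then some value of $V_1$ determines a value of $V_2$ and uses up its whole probability. So no value of $V_1$ leaves $V_2$ uniform, and $V_2=\varphi(V_1)$ for a bijection $\varphi$.

Equality now gives $H(V_1|W_1,W_2)=2\ell$, so $W_2=\varphi(W_1)$. At least six slopes occur in $W_1$, one for each class. Since $V_1$ is uniform and uniform on $W_1$, the orthogonality used above shows that all flats of these slopes occur. Distinct flats are disjoint exactly when their slopes agree. So $\varphi$ induces an injective map $\tau$ on the slopes that occur.

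Restrict $\varphi$ to one flat, of slope $s_0$, and identify this flat and its image with the plane. For each occurring slope $s\ne s_0$, the restriction maps lines of slope $s$ to lines of slope $\tau(s)$. Using three of these slopes and affine changes of coordinates, it takes the form $(x,y)\mapsto(f(x),g(y))$ with $f(x)+g(y)$ a function of $x+y$. As $q$ is prime, this map is affine. So $\tau$ preserves cross ratios on the occurring slopes other than $s_0$, of which there are at least five. By the choice of $\M$, it preserves each of their four element subsets, and therefore fixes each of them. Varying $s_0$ shows that $\tau$ is the identity.
\end{proof}

\section{Proof of Lemma \ref{lem:average}}\label{app:average}

\begin{proof}
Given a protocol, measure the reference in the Schmidt basis corresponding to the diagonal basis of $A$. The result is a classical source $S^n$, and Bob's outputs define a code whose average law is close to $P$. All private randomness can be included in the coin. Time sharing among finitely many values of the coin approximates the average law by that of a code without a coin.

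Conversely, repeat a code on many blocks, of total length $n$. With probability tending to one, the joint type of $(S^n,X^n,Y^n)$ is within $2\delta$ of $P$. Alice obtains $S^n$ by measuring in the diagonal basis. She also draws ideal outcomes given $S^n$, and records only their joint type $Q$ with $S^n$. Changing the outputs of the code in $O(\delta n)$ positions makes their joint type exactly $Q$, except with probability $o(1)$. She appends the list of changes to both messages. The extra rate tends to zero with $\delta$.

Run this procedure after a uniform permutation of the positions, taken from the coin, and undo the permutation at the end. If arbitrarily long lists were allowed, the resulting triple would be exchangeable and its type would have the ideal law. It would therefore have law $P^{\otimes n}$. Limiting the list changes the outcome with probability $o(1)$. Since the POVM is diagonal, this is also the error in trace distance. Letting $\delta\to0$ slowly completes the proof.
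\end{proof}

\end{document}
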